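# Training Residual Networks from Long-Range Dependent Weights: Critical Scaling and the Large-Depth Phase Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the infinite-depth limit of gradient training for residual networks of fixed width whose initial weights are correlated across layers. The weights are functions of a stationary Gaussian sequence and may enter a smooth residual block nonlinearly. The memory exponent $\alpha$ and the Wiener-chaos rank $m$ of the block fix a critical residual scale, which at depth $L$ is $L^{-\max\{1/2,\,1-\alpha m/2\}}$ up to a slowly varying factor. For every scale between $1/L$ and the critical one, endpoints included, the forward and backward passes converge at each step of gradient descent. Above $1/L$, every block becomes linear in its parameters, although the hidden states move by order one. At the critical scale, the limit is driven by a Hermite or Brownian vector field, to which training adds only a drift. For smooth blocks, this proves the training phase diagram conjectured by Benning, Nourdin and Peccati and the behavior anticipated by Chizat for independent weights at scale $L^{-1/2}$. We compute the critical scale for perceptron, gated and attention blocks.

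## 1. Introduction

A residual network of depth $L$ transforms its input by the recursion

$$
h_{l+1}=h_l+\lambda_L f(h_l,z_l),\qquad 0\le l<L,
$$

where $z_l$ collects the weights of layer $l$. The appropriate multiplier $\lambda_L$ depends on how the weights vary with $l$. Smoothly varying weights require $\lambda_L\asymp L^{-1}$ and lead to an ordinary differential equation. Independent centered weights lead to a diffusion when $\lambda_L\asymp L^{-1/2}$ (Peluchetti and Favaro, 2020; Marion et al., 2025).

Benning, Nourdin and Peccati (2026) interpolated between these cases. They considered blocks $\sigma(w_l,h)v_l$ with long-range dependent outer weights $v_l$ and inner weights $w_l$ following a Hölder path. At a critical scale, the untrained network converges to a Young equation driven by a Hermite process.

Less is known after training. For independent weights, Chizat (2025) showed that the weights move by order one when $\lambda_L\asymp L^{-1}$. When $L^{-1}\ll\lambda_L\ll L^{-1/2}$, their displacement vanishes and each block becomes linear in its parameters. Section 3.1 of Benning, Nourdin and Peccati (2026) records two open statements:

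- Chizat's expectation that local linearization persists at $\lambda_L\asymp L^{-1/2}$, with a stochastic limit.
- Their own conjecture that the phase diagram extends to correlated initializations, with the critical scale as the boundary of the locally linearized regime.

We prove both, and we allow every weight, including those inside the nonlinearity, to be correlated across layers. The difficulty is that one gradient step makes each weight depend on all the others. At the critical scale, the network stays bounded only through cancellations between layers, and these must be shown to survive the update.

The object that controls these cancellations is the sum of random vector fields $\sum_l f(\cdot,z_l)$. Suppose that the underlying Gaussian correlations decay like $j^{-\alpha}$, and let $m$ be the order of the first nonzero Wiener chaos of $f(\cdot,z_l)$. The sum then has size $B_L=L^{\max\{1/2,\,1-\alpha m/2\}+o(1)}$.

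Recent refinements of Chizat's analysis concern the inverse-depth scale (Chaintron, Chizat and Maass, 2026; arXiv:2612.13817). Training at scale $L^{-1/2}$ has been studied with the width sent to infinity (Yang et al., 2024; Bordelon et al., 2024). At fixed width, the closest work is Gassiat and Suciu (2024), who study gradient flow on a control started from a rough path, for dynamics linear in the control. Bayer, Friz and Tapia (2023) apply discrete rough paths to the stability of residual networks. Without training, related limit theorems appear in homogenization (Gehringer and Li, 2020; Gehringer, Li and Sieber, 2022) and in the rough Breuer–Major theorem of Elad Altman, Klose and Perkowski (2026).

Our results are the following.

1. We identify the limit of the first two iterated sums of the fields $f(\cdot,z_l)/B_L$. It is a Hermite field when $\alpha m<1$ and a Brownian field otherwise, including the boundary $\alpha m=1$.

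2. For $L^{-1}\lesssim\lambda_L\lesssim B_L^{-1}$, the forward and backward passes converge at every step of gradient descent. For scales polynomially larger than $L^{-1}$, they also converge under gradient flow, uniformly on bounded intervals of training time.

3. If $\lambda_LL\to\infty$ and $\lambda_LB_L\to\kappa$, the limit after $k$ steps of size $\eta$ is

$$
dh_s=d\mathbf Z^\kappa_s(h_s)-\eta\sum_{k'<k}\sum_{i=1}^n K_s(h_s,h^{k'}_{s,i})\,p^{k'}_{s,i}\,ds. \tag{1.1}
$$

   Here $\mathbf Z^\kappa$ is the noise at initialization, $K_s$ is the deterministic tangent kernel of one block, and $h^{k'},p^{k'}$ are the earlier forward and backward passes on the $n$ training inputs.

4. The critical scale depends on the architecture. For fractional Gaussian weights of Hurst index $\mathsf H>3/4$, it is $L^{-\mathsf H}$ for a GELU perceptron and $L^{1-2\mathsf H}$ for SwiGLU and attention.

Sections 2–3 introduce the model and prove the chaos reduction. Sections 4–6 establish the training limits and the phase diagram. Section 7 gives examples, and Section 8 discusses the limitations.

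## 2. Residual networks with correlated initial weights

We write $\langle x\rangle=1+|x|$. For a vector field $e$, let $|e|_j(x)$ be the largest norm at $x$ of its derivatives of orders $0,\dots,j$.

### 2.1. Network and training

Fix inputs $x_1,\dots,x_n\in\mathbb R^D$, a block $f:\mathbb R^D\times\mathbb R^P\to\mathbb R^D$, and a loss $\mathcal R:(\mathbb R^D)^n\to\mathbb R$. Put $\varepsilon_L=1/(\lambda_LL)$. We write the weights as $z_l+\varepsilon_Lu_l$, where $z_l$ is the initial value, so that

$$
h_{0,i}=x_i,\qquad h_{l+1,i}=h_{l,i}+\lambda_L f(h_{l,i},z_l+\varepsilon_Lu_l).
$$

Let $p_{l,i}$ be the gradient of $\mathcal R(h_{L,1},\dots,h_{L,n})$ with respect to $h_{l,i}$. The gradient with respect to the weights of layer $l$ is $\lambda_Lg_l(u)$, where

$$
g_l(u)=\sum_{i=1}^n\partial_zf(h_{l,i},z_l+\varepsilon_Lu_l)^\top p_{l+1,i}. \tag{2.1}
$$

Gradient descent with learning rate $\eta/(\lambda_L^2L)$ is therefore

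$$
u^0=0,\qquad u^{k+1}=u^k-\eta\,g(u^k). \tag{2.2}
$$

### 2.2. Residual block and Wiener-chaos rank

Let $(\xi_l)$ be an $\mathbb R^\nu$-valued sequence whose coordinates are independent stationary standard Gaussian sequences with correlation function $\rho$. The initial weights are

$$
z_l=\Phi(l/L,\xi_l).
$$

Let $\mu_s$ be the law of $\Phi(s,\xi_0)$, and put $\mu(ds,dz)=ds\,\mu_s(dz)$.

The orthonormal Hermite polynomials $H_\beta$, $\beta\in\mathbb N^\nu$, satisfy

$$
\mathbb E[H_\beta(\xi_l)H_{\beta'}(\xi_{l'})]=\mathbf 1_{\{\beta=\beta'\}}\,\rho(l-l')^{|\beta|}.
$$

A function has *rank at least $m$* if it is orthogonal to every $H_\beta$ with $|\beta|<m$. Define the vector fields

$$
J_\beta(s,x)=\mathbb E\bigl[f(x,\Phi(s,\xi_0))H_\beta(\xi_0)\bigr].
$$

### 2.3. Probabilistic assumptions

Put $\bar\rho(j)=\sup_{|j'|\ge j}|\rho(j')|$.

**(P1) Initial weights.** The map $\Phi$ is measurable and is continuous in $s$. The variable $\sup_s|\Phi(s,\xi_0)|$ has moments of all orders.

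**(P2) Chaos rank.** We have $J_0\equiv0$, and $m=\min\{|\beta|:J_\beta\not\equiv0\}$ is finite.

**(P3) Memory.** One of the following holds.

- (a) $\rho$ is eventually positive and regularly varying with index $-\alpha$, where $0<\alpha m<1$. Put $B_L^2=L^2\rho(L)^m$ and $H=1-\alpha m/2$.
- (b) $\rho$ is eventually positive and regularly varying with index $-1/m$, and $\sum_j\rho(j)^m=\infty$. Put $B_L^2=L\sum_{|j|<L}\rho(j)^m$ and $H=1/2$.
- (c) $\sum_{j\ge0}\bar\rho(j)^m<\infty$. Put $B_L^2=L$ and $H=1/2$.

Case (c) includes independent weights with any law having all moments. In every case $\rho(j)\to0$ and $B_L=o(L)$. By Karamata's theorem, $V(N):=N\sum_{0\le j<N}\bar\rho(j)^m$ satisfies

$$
V(L)\asymp B_L^2,\qquad V(N)\le (N/L)\,V(L)\quad(N\le L). \tag{2.3}
$$

### 2.4. Learning assumptions

**(L1) Smooth block.** The map $f$ is smooth. For all $j,j'\ge0$ there is a constant $C$ such that

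$$
|\partial_x^j\partial_z^{j'}f(x,z)|\le C\langle z\rangle^C\langle x\rangle^{j'}.
$$

**(L2) Smooth loss.** The loss $\mathcal R$ is nonnegative and twice continuously differentiable.

**(L3) Residual scale.** We have $\varepsilon_L\to\varepsilon\in[0,\infty)$ and $\lambda_LB_L\to\kappa\in[0,\infty)$.

At most one of $\varepsilon$ and $\kappa$ is positive, because $B_L=o(L)$.

## 3. Chaos reduction for the residual updates

Throughout this section we assume (P1)–(P3) and (L1). For vector fields $e_l$ and integers $a\le b$, define

$$
Z_{a,b}=\sum_{a\le l<b}e_l,\qquad Y_{a,b}=\sum_{a\le l<l'<b}(De_{l'})\,e_l. \tag{3.1}
$$

For $a\le c\le b$, these sums satisfy Chen's relation

$$
Y_{a,b}=Y_{a,c}+Y_{c,b}+(DZ_{c,b})Z_{a,c}. \tag{3.2}
$$

Let $(Z^L,Y^L)$ be the sums associated with $e_l=f(\cdot,z_l)/B_L$. In quantities of depth $L$, a real index $s\in[0,1]$ stands for layer $\lfloor Ls\rfloor$.

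### 3.1. Moment bounds for iterated sums

The bounds below are of the type proved by Taqqu (1977) and Bardet and Surgailis (2013). We give a direct proof that also covers iterated sums. For integers $l_1,\dots,l_q$ with $q\ge2$, let $\Delta_v=\min_{w\ne v}|l_v-l_w|$.

**Lemma 3.1 (Nearest-neighbor summation).** *If $I$ is an interval of $N$ integers and $w_1,\dots,w_q$ are nonnegative functions, then*

$$
\sum_{l_1,\dots,l_q\in I}\ \prod_{v=1}^q w_v(\Delta_v)\le C_q\prod_{v=1}^q\Bigl(N\sum_{0\le j<N}w_v(j)^2\Bigr)^{1/2}.
$$

*Proof.* Draw an arrow from each $v$ to its nearest neighbor, breaking ties by a fixed ordering of unordered pairs. Every component of this graph is a two-cycle with trees attached. There are finitely many such graphs, so fix one and sum successively over its leaves.

A vertex outside the cycles contributes at most $2\sum_jw_v(j)$. A cycle $\{v,v'\}$ contributes at most $2N\sum_jw_v(j)w_{v'}(j)$. Apply Cauchy–Schwarz to each factor. ∎

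**Lemma 3.2 (Product bound).** *If $G_1,\dots,G_q\in L^q$ have rank at least $m$, then*

$$
\Bigl|\mathbb E\prod_{v=1}^qG_v(\xi_{l_v})\Bigr|\le C_q\prod_{v=1}^q\|G_v\|_q\,\bar\rho(\Delta_v)^{m/2}.
$$

*Proof.* The correlation matrices of at most $q$ distinct times have smallest eigenvalue at least some $c_q>0$. Otherwise, take a sequence of tuples along which this eigenvalue tends to zero and every difference of times is constant or divergent. The limit matrix is block diagonal, so some finite correlation matrix is singular. The spectral measure is then supported on the zeros of a trigonometric polynomial, which contradicts $\rho(j)\to0$.

Put $A=q/c_q$ and $a_v=\min\{1,(A\bar\rho(\Delta_v))^{1/2}\}$. Consider the matrix with unit diagonal and off-diagonal entries $\rho(l_v-l_w)/(a_va_w)$, where $0/0=0$. Repeated times have $a_v=1$ and give identical rows, which we identify. Every off-diagonal entry in a row with $a_v<1$ has absolute value at most $1/A$. The matrix is therefore positive semidefinite.

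It follows that $(\xi_{l_v})_v$ has the law of $(a_v\xi'_v+\sqrt{1-a_v^2}\,\xi''_v)_v$. Here each $\xi'_v$ is standard Gaussian, and the $\xi''_v$ are independent standard Gaussian vectors, independent of $\xi'$.

Let $T_a$ be the Ornstein–Uhlenbeck operator, $T_aH_\beta=a^{|\beta|}H_\beta$. Integrating out $\xi''$ and applying Hölder's inequality bounds the expectation by $\prod_v\|T_{a_v}G_v\|_q$. If $a\sqrt q\le1$, hypercontractivity gives

$$
\|T_aG\|_q\le\|T_{a\sqrt q}\,G\|_2\le(a\sqrt q)^m\|G\|_q.
$$

If $a\sqrt q>1$, the final bound follows from contractivity. ∎

Expanding even powers and applying the two lemmas gives, for functions of rank at least $m$ and even $q$,

$$
\begin{aligned}
\Bigl\|\sum_{l\in I}G_l(\xi_l)\Bigr\|_q&\le C\,V(|I|)^{1/2}\max_l\|G_l\|_q,\\
\Bigl\|\sum_{l<l'\in I}G_l(\xi_l)G'_{l'}(\xi_{l'})\Bigr\|_q&\le C\,V(|I|)\max_l\|G_l\|_{2q}\max_l\|G'_l\|_{2q}.
\end{aligned}
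\tag{3.3}
$$

**Lemma 3.3 (Fourth cumulants).** *In cases (b) and (c), if $|\beta_1|,\dots,|\beta_4|\ge m$, then*

$$
\sum_{0\le l_1,\dots,l_4<L}\bigl|\operatorname{cum}\bigl(H_{\beta_1}(\xi_{l_1}),\dots,H_{\beta_4}(\xi_{l_4})\bigr)\bigr|=o(B_L^4).
$$

*Proof.* By the diagram formula, it suffices to sum the product of $|\rho(l_v-l_w)|$ over the edges of a fixed connected multigraph on four vertices, without loops and with all degrees at least $m$. Each factor is at most $(\bar\rho(\Delta_v)\bar\rho(\Delta_w))^{1/2}$.

Fix a small $\delta>0$. Every tuple of diameter at most $3\delta L$ lies in one of $O(1/\delta)$ intervals of length $O(\delta L)$. By Lemma 3.1 and (2.3), these tuples contribute at most $C\delta B_L^4$.

In any other tuple, some edge has length greater than $\delta L$. Bound its factor by $\bar\rho(\delta L)$. Apply Lemma 3.1 with $w_v^2=\bar\rho(\delta L)\bar\rho^{\,m-1}$ at the two ends of that edge and $w_v^2=\bar\rho^{\,m}$ elsewhere. By Hölder's inequality,

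$$
\sum_{j<L}\bar\rho(\delta L)\bar\rho(j)^{m-1}\le\bigl(L\bar\rho(\delta L)^m\bigr)^{1/m}\bigl(V(L)/L\bigr)^{1-1/m}.
$$

Now $L\bar\rho(\delta L)^m=o(V(L)/L)$, by Karamata's theorem in case (b) and by monotonicity and summability in case (c). These tuples therefore contribute $o(B_L^4)$. Let $\delta\downarrow0$. ∎

From now on, $\gamma=2/5$.

**Lemma 3.4 (Pathwise bounds).** *There is a tight sequence of random variables $\Gamma_L$ such that $(Z^L,Y^L)$ satisfies, with $\Gamma=\Gamma_L$,*

$$
|Z_{a,b}|_4(x)\le\Gamma\Bigl(\langle x\rangle\frac{b-a}L\Bigr)^{\gamma},\qquad
|Y_{a,b}|_3(x)\le\Gamma^2\Bigl(\langle x\rangle\frac{b-a}L\Bigr)^{2\gamma}
\tag{3.4}
$$

*for all $a\le b$ and all $x$.*

*Proof.* Every $x$-derivative of $f(x,\Phi(s,\cdot))$ has rank at least $m$ and has $L^q$ norms bounded uniformly in $(s,x)$. Fix a unit cube $Q$. By (2.3), (3.3) and Sobolev embedding, the $L^q$ norms of $\|Z^L_{a,b}\|_{C^4(Q)}$ and $\|Y^L_{a,b}\|_{C^3(Q)}$ are at most $C((b-a)/L)^{1/2}$ and $C(b-a)/L$, uniformly in $Q$.

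Let $A_j$ and $A'_j$ be the maxima of these two norms over dyadic intervals of length $2^j$. Then

$$
\|A_j\|_q\le C(2^j/L)^{1/2-1/q},\qquad \|A'_j\|_q\le C(2^j/L)^{1-1/q}.
$$

Every interval is a disjoint union of dyadic intervals, with at most two of each length. By (3.2), its two norms are bounded by $2\sum A_j$ and $2\sum A_j'+C(\sum A_j)^2$, where the sums run over $2^j\le b-a$.

For $q>10$, this proves (3.4) on $Q$ without the factor $\langle x\rangle$, with a constant $\Gamma_Q$ bounded in $L^q$ uniformly in $Q$ and $L$. Index the cubes by their centers $y\in\mathbb Z^D$. If also $\gamma q>D$, then $\sup_y\langle y\rangle^{-\gamma}\Gamma_{Q_y}$ is bounded in $L^q$. ∎

### 3.2. The limiting vector field

Put $M^{\beta,L}_t=B_L^{-1}\sum_{l<Lt}H_\beta(\xi_l)$. We use two published results.

- *The noncentral limit theorem* (Dobrushin and Major, 1979; Taqqu, 1979; Arcones, 1994, for vector sequences). In case (a), $(M^{\beta,L})_{|\beta|=m}$ converges in finite-dimensional distributions. The limit $(M^\beta)$ lies in the $m$th chaos, has stationary increments, and is $H$-self-similar.
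- *The fourth moment theorem* (Nualart and Peccati, 2005; Peccati and Tudor, 2005). A sequence of vectors whose coordinates lie in fixed chaoses is asymptotically Gaussian if its covariances converge and the fourth cumulant of each coordinate tends to zero.

In case (a), define

$$
Z_{s,t}=\sum_{|\beta|=m}\int_s^tJ_\beta(r,\cdot)\,dM^\beta_r,\qquad
Y_{s,t}=\int_s^t(d_rDZ_{0,r})\,Z_{s,r}. \tag{3.5}
$$

The first integral is the $L^2$ limit of integrals of step functions, and its $L^2$ norm is $O((t-s)^H)$. Its paths are thus Hölder of every order below $H$. Since $H>1/2$, the second integral is a Young integral.

In cases (b) and (c), put, for $q\ge m$,

$$
\sigma_q^2=\lim_{L\to\infty}\frac L{B_L^2}\sum_{|j|<L}\rho(j)^q,\qquad
\theta_q=\lim_{L\to\infty}\frac L{B_L^2}\sum_{0<j<L}\rho(j)^q.
$$

Thus $\sigma_q^2=2\theta_q=\mathbf 1_{\{q=m\}}$ in case (b), and $\sigma_q^2=1+2\theta_q$ in case (c). With independent standard Brownian motions $M^\beta$ and Itô integrals, define

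$$
\begin{aligned}
Z_{s,t}&=\sum_{|\beta|\ge m}\sigma_{|\beta|}\int_s^tJ_\beta(r,\cdot)\,dM_r^\beta,\\
Y_{s,t}&=\int_s^t(d_rDZ_{0,r})\,Z_{s,r}+\int_s^t\sum_{|\beta|\ge m}\theta_{|\beta|}(DJ_\beta)J_\beta\,dr.
\end{aligned}
\tag{3.6}
$$

**Theorem 3.5 (Limit of the residual updates).** *As fields indexed by $(s,t,x)$, the pairs $(Z^L,Y^L)$ converge in finite-dimensional distributions to $(Z,Y)$.*

*Proof.* Fix finitely many points $x$. Let $G(s,\xi)$ list the entries of $f(x,\Phi(s,\xi))$ and of its $x$-derivative at these points. It suffices to treat the single and double sums in (3.3) formed from the coordinates of $G(l/L,\cdot)$.

The map $s\mapsto G(s,\cdot)$ is continuous in $L^4$. It can therefore be approximated uniformly by step functions whose values are polynomials of rank at least $m$. Indeed, polynomials are dense in $L^4$, and the projection onto degrees below $m$ is bounded there. By (3.3), the resulting error in both normalized sums is small in $L^2$, uniformly in $L$. The same is true of $Z$ in (3.5), and of both expressions in (3.6) by the Itô isometry.

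*Single sums.* For a polynomial step function, these are linear combinations of increments of the $M^{\beta,L}$. In case (a), a term with $|\beta|>m$ has variance at most

$$
CB_L^{-2}L\sum_{j<L}\bar\rho(j)^{m+1}\longrightarrow0.
$$

This is the reduction principle of Taqqu (1975); for deterministically weighted sums, see also Moldavskaya (2026, Lemma 3.2). The noncentral limit theorem handles the remaining terms.

In cases (b) and (c), we have

$$
\sum_{j<L}j\,\bar\rho(j)^m=o(B_L^2). \tag{3.7}
$$

Hence the covariances of the $M^{\beta,L}$ converge to those of the independent processes $\sigma_{|\beta|}M^\beta$. Lemma 3.3 and the fourth moment theorem give joint convergence.

*Double sums.* Split $[s,t]$ into $N$ equal intervals. Pairs of layers in different intervals contribute a polynomial in single sums. As $L\to\infty$, it converges, jointly with the single sums, to a left Riemann sum. As $N\to\infty$, that sum converges to the Young or Itô integral.

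Let $Q$ be the normalized contribution of pairs in the same interval. In case (a), (3.3) gives $\limsup_L\|Q\|_2\le CN^{1-2H}$, which tends to zero.

In cases (b) and (c), take $G$ to be a polynomial step function. By (3.7), pairs that straddle a jump of $G$ or an endpoint of an interval do not affect the limit of the mean. Thus $\mathbb EQ$ converges to the last integral in (3.6).

Write each covariance in $\operatorname{Var}Q$ as two products of covariances plus a fourth cumulant. There are $O(L^2/N)$ choices of the first pair, and summing the products over the second pair gives $O((V(L)/L)^2)$. Lemma 3.3 now yields $\operatorname{Var}Q\le C/N+o(1)$. Let $N\to\infty$. ∎

By Lemma 3.4 and (3.2), the fields $(Z^L,Y^L)$ are asymptotically equicontinuous on compact sets. We take the continuous version of their limit and write $\mathbf Z^\kappa=(\kappa Z,\kappa^2Y)$.

## 4. Pathwise stability under weight updates

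The lemma and proposition of this section are deterministic. They therefore apply to updates that depend on the entire initialization.

Given a pair $\mathbf Z=(Z,Y)$ and a continuous vector field $v_s(x)$, we say that a continuous path $h$ solves

$$
dh_s=d\mathbf Z_s(h_s)+v_s(h_s)\,ds \tag{4.1}
$$

if, uniformly as $t-s\downarrow0$,

$$
h_t-h_s=Z_{s,t}(h_s)+Y_{s,t}(h_s)+\int_s^tv_r(h_s)\,dr+o(t-s). \tag{4.2}
$$

This definition and the next lemma follow Davie (2008).

**Lemma 4.1 (Local expansion).** *There are constants $C_0,\delta_0>0$ with the following property. Let $y_{l+1}=y_l+e_l(y_l)$ for $a_0\le l<b_0$. Let $(t_l)$ be increasing, with $t_{b_0}-t_{a_0}\le\delta_0$, and put $\omega_{ab}=(t_b-t_a)^\gamma$. Suppose that, on the unit ball around $y_{a_0}$, the sums (3.1) satisfy $|Z_{a,b}|_2\le\omega_{ab}$ and $|Y_{a,b}|_1\le\omega_{ab}^2$ for $a_0\le a\le b\le b_0$. Then*

$$
|y_b-y_a|\le2\omega_{ab}\le1,\qquad |y_b-y_a-Z_{a,b}(y_a)-Y_{a,b}(y_a)|\le C_0\,\omega_{ab}^3.
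$$

*Proof.* Put $C_0=12/(1-2^{1-3\gamma})$ and $\delta_0^\gamma=1/(2C_0)$. With these constants, the second bound implies the first. Denote the remainder by $E_{ab}$. It vanishes when $b-a\le1$.

We use induction on $b$ and, for fixed $b$, on $b-a$. For $a\le c<b$, relation (3.2) gives

$$
\begin{aligned}
E_{ab}-E_{ac}-E_{cb}={}&Z_{c,b}(y_c)-Z_{c,b}(y_a)-DZ_{c,b}(y_a)Z_{a,c}(y_a)\\
&+Y_{c,b}(y_c)-Y_{c,b}(y_a).
\end{aligned}
$$

By induction, $y_a$ and $y_c$ lie in the unit ball. Taylor's formula bounds the right side by $(5+C_0\omega_{ab})\omega_{ab}^3\le6\omega_{ab}^3$.

Choose $c$ so that $t_c-t_a$ and $t_b-t_{c+1}$ are both at most $(t_b-t_a)/2$. Splitting at $c$ and at $c+1$ gives

$$
|E_{ab}|\le(2^{1-3\gamma}C_0+12)\,\omega_{ab}^3=C_0\,\omega_{ab}^3.\qquad∎
$$

**Proposition 4.2 (Perturbed flows).** *For each $L$, let $e_l$ and $d_l$ be smooth vector fields. Suppose that the sums $(Z_{a,b},Y_{a,b})$ of the $e_l$ satisfy (3.4), and that there are numbers $w_l\ge1$ with*

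$$
|d_l|_4(x)\le\frac{w_l\langle x\rangle}L,\qquad \frac1L\sum_lw_l\le\Gamma,\qquad \frac1L\sum_lw_l^{10}\le\Gamma'. \tag{4.3}
$$

*Let $\Psi^L_{a,b}$ be the composition of the maps $\mathrm{id}+e_l+d_l$ for $a\le l<b$.*

*(i) For every $R$ and all $L\ge L_0(\Gamma,\Gamma',R)$, the maps $\Psi^L_{a,b}$ are bounded in $C^2$ and bi-Lipschitz on $\{|x|\le R\}$. The bounds depend only on $\Gamma$, $R$ and the dimension.*

*(ii) Suppose also that the sums of the $e_l$ converge pointwise in $(s,t,x)$ to $\mathbf Z$, and that $\sum_{l<Lt}d_l(x)\to\int_0^tv_r(x)\,dr$ with $v$ continuous. Then (4.1) has a unique solution $t\mapsto\Psi_{s,t}(x)$ from every $(s,x)$. Moreover, $\Psi^L_{s,t}\to\Psi_{s,t}$ in $C^1$ on compact sets, uniformly in $s\le t$.*

*Proof.* (i) Introduce the clock $\vartheta_a=L^{-1}\sum_{l<a}w_l$. Its total length is at most $\Gamma$, and Hölder's inequality gives

$$
\frac{b-a}L\le\vartheta_b-\vartheta_a\le(\Gamma')^{1/10}\Bigl(\frac{b-a}L\Bigr)^{9/10}. \tag{4.4}
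$$

Let $(\tilde Z,\tilde Y)$ be the sums of the fields $e_l+d_l$. Then

$$
\tilde Y_{a,b}-Y_{a,b}=\sum_{a\le l<b}\bigl[(DZ_{l+1,b})\,d_l+(Dd_l)\,\tilde Z_{a,l}\bigr].
$$

Whenever $\varpi:=\langle x\rangle(\vartheta_b-\vartheta_a)\le1$, it follows that

$$
|\tilde Z_{a,b}|_4(x)\le C\varpi^\gamma,\qquad
|\tilde Y_{a,b}-Y_{a,b}|_3(x)\le C\varpi^{1+\gamma},\qquad
|\tilde Y_{a,b}|_3(x)\le C\varpi^{2\gamma}. \tag{4.5}
$$

By Lemma 4.1, a trajectory at $x$ moves by at most one while the clock advances by at most $c/\langle x\rangle$, where $c$ depends only on $\Gamma$ and the dimension. The mesh of the clock tends to zero by (4.4). Hence, for each fixed $R'\ge4$ and large $L$, crossing the shell $\{R'\le|x|\le2R'\}$ takes clock time at least some $c'>0$ independent of $R'$. A trajectory can cross at most $\Gamma/c'$ successive dyadic shells. This bounds $\Psi^L_{a,b}$.

For the derivatives, consider the tangent lift $e\mapsto((x,y)\mapsto(e(x),De(x)y))$. The lift of $(De')e$ is obtained by applying the same operation to the lifts of $e'$ and $e$. Lifting therefore commutes with both sums in (3.1).

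By (4.5), Lemma 4.1 applies to the once and twice lifted fields. On bounded sets and sufficiently short clock intervals, it gives

$$
|\Psi^L_{a,b}-\mathrm{id}|_2\le C(\vartheta_b-\vartheta_a)^\gamma\le\tfrac12. \tag{4.6}
$$

Every $\Psi^L_{a,b}$ is a composition of a bounded number of such maps, which proves (i).

(ii) By (i), (4.4), (4.6) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging in the stated sense. Its limit $\Psi$ is locally Lipschitz and satisfies $\Psi_{r,t}\circ\Psi_{s,r}=\Psi_{s,t}$. Lemma 4.1, (4.4) and (4.5) give, locally uniformly in $x$,

$$
\Psi_{s,t}(x)=x+Z_{s,t}(x)+Y_{s,t}(x)+\int_s^tv_r(x)\,dr+O\bigl((t-s)^{27/25}\bigr).
$$

The trajectories of $\Psi$ thus solve (4.1).

Conversely, let $h$ be a solution and let $(t_j)$ be a partition of $[s,t]$. We telescope along the flow, as in Bailleul (2015):

$$
h_t-\Psi_{s,t}(h_s)=\sum_j\Bigl[\Psi_{t_{j+1},t}(h_{t_{j+1}})-\Psi_{t_{j+1},t}\bigl(\Psi_{t_j,t_{j+1}}(h_{t_j})\bigr)\Bigr]. \tag{4.7}
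$$

The $j$th term is $o(t_{j+1}-t_j)$, uniformly in $j$, so the left side vanishes. This proves uniqueness and identifies all subsequential limits. ∎

The same telescoping shows that $\Psi$ is the limit of the scheme obtained by dropping the remainder in (4.2). In particular, it is a measurable function of $(\mathbf Z,v)$.

**Remark 4.3 (Classical form of the equation).** In case (a), equation (4.1) driven by $\mathbf Z^\kappa$ is a Young equation. In cases (b) and (c), with $v=0$, its solution is that of the Itô equation

$$
dh_s=\kappa\sum_\beta\sigma_{|\beta|}J_\beta(s,h_s)\,dM_s^\beta+\kappa^2\sum_\beta\theta_{|\beta|}\bigl((DJ_\beta)J_\beta\bigr)(s,h_s)\,ds.
$$

Indeed, by Taylor's formula, the Itô solution has a remainder in (4.2) of order $(t-s)^{3/2}$ in $L^2$. The right side of (4.7) then tends to zero in probability. The correction term vanishes for independent weights, and it is the Stratonovich correction in case (b).

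## 5. Large-depth limit of training

We now assume (P1)–(P3) and (L1)–(L3). Define

$$
f_\varepsilon(x,z,u)=\int_0^1\partial_zf(x,z+r\varepsilon u)\,u\,dr.
$$

The residual update then splits exactly as

$$
\lambda_Lf(x,z_l+\varepsilon_Lu_l)=\lambda_Lf(x,z_l)+L^{-1}f_{\varepsilon_L}(x,z_l,u_l). \tag{5.1}
$$

A *profile* is a continuous function $u:[0,1]\times\mathbb R^P\to\mathbb R^P$ of polynomial growth. Let $\Psi^u$ be the flow of

$$
dh_s=d\mathbf Z^\kappa_s(h_s)+v^u_s(h_s)\,ds,\qquad v^u_s(x)=\int f_\varepsilon(x,z,u(s,z))\,\mu_s(dz). \tag{5.2}
$$

Its existence is part of Lemma 5.1. Define the limiting passes and gradient by

$$
h_{s,i}=\Psi^u_{0,s}(x_i),\qquad p_{s,i}=D\Psi^u_{s,1}(h_{s,i})^\top\nabla_i\mathcal R(h_{1,1},\dots,h_{1,n}),
$$

$$
\mathcal G[u](s,z)=\sum_{i=1}^n\partial_zf\bigl(h_{s,i},z+\varepsilon u(s,z)\bigr)^\top p_{s,i}.
$$

### 5.1. Gradient descent

Since $\rho(j)\to0$, the sequence $(\xi_l)$ is ergodic. Consequently, almost surely,

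$$
\frac1L\sum_{l<L}\varphi(l/L,z_l)\longrightarrow\int\varphi\,d\mu \tag{5.3}
$$

for all continuous $\varphi$ of polynomial growth. For bounded Lipschitz $\varphi$, freeze $s$ on short intervals and apply the ergodic theorem to the frozen functions and to the modulus of continuity of $\Phi(\cdot,\xi_l)$. The extension to polynomial growth follows because (P1) bounds all empirical moments.

Every sequence of depths has a subsequence along which $\Gamma_L$ converges in law jointly with $(Z^L,Y^L)$. We apply Skorokhod's theorem and draw the weights from their conditional law. We may then assume that, almost surely,

- $\sup_L\Gamma_L<\infty$;
- $(Z^L,Y^L)\to(Z,Y)$ locally uniformly;
- (5.3) holds.

We fix such a realization. The limits below are functions of $(Z,Y)$ alone, so pathwise convergence along these subsequences proves convergence in law of the full sequence.

Say that arrays $u^L=(u^L_l)$ *converge to a profile* $u$ if, for some $C$,

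$$
\max_l\ \langle z_l\rangle^{-C}\,|u^L_l-u(l/L,z_l)|\longrightarrow0.
$$

**Lemma 5.1 (Convergence of the gradient).** *The flow $\Psi^u$ exists for every profile $u$. If $u^L$ converges to $u$, then the forward and backward passes at $u^L$ converge uniformly to those of $u$, and $g(u^L)$ converges to the profile $\mathcal G[u]$.*

*Proof.* Let $e_l$ and $d_l$ be the two terms in (5.1). The sums of the $e_l$ satisfy (3.4) and converge to $\mathbf Z^\kappa$. By (L1) and (5.3), condition (4.3) holds with $w_l=C\langle z_l\rangle^C$.

For fixed $x$, the derivatives of $f_\varepsilon(x,z,u)$ in $(\varepsilon,u)$ grow polynomially in $(z,u)$. Therefore

$$
\sum_{l<Lt}d_l(x)=\frac1L\sum_{l<Lt}f_\varepsilon\bigl(x,z_l,u(l/L,z_l)\bigr)+o(1)\longrightarrow\int_0^tv_s^u(x)\,ds.
$$

Proposition 4.2 gives convergence of the flows and their Jacobians, and hence of both passes. Taking $u_l^L=u(l/L,z_l)$ proves existence for every profile.

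The limiting passes are continuous, so $\mathcal G[u]$ is a profile. Convergence of $g(u^L)$ follows from (2.1), (L1) and the mean value theorem. ∎

**Theorem 5.2 (Limit of gradient descent).** *Define profiles by $u^0=0$ and $u^{k+1}=u^k-\eta\,\mathcal G[u^k]$, and let $h^k,p^k$ be their passes. Let $u^{L,k},h^{L,k},p^{L,k}$ be the iterates (2.2) and their passes at depth $L$. Then, jointly for any finite number of steps,*

$$
\Bigl(h^{L,k},\ p^{L,k},\ \frac1L\sum_{l<L}|u_l^{L,k}|^2\Bigr)\ \Longrightarrow\ \Bigl(h^k,\ p^k,\ \int|u^k|^2\,d\mu\Bigr),
$$

*where the paths carry the uniform norm on $[0,1]$.*

*Proof.* On the fixed realization, Lemma 5.1 holds for all profiles simultaneously, including those that depend on the realization. Induction on $k$ shows that $u^{L,k}$ converges to $u^k$ and that the passes converge. The last coordinate converges by (5.3). ∎

### 5.2. Gradient flow

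**Theorem 5.3 (Limit of gradient flow).** *Assume also that $\varepsilon_L=O(L^{-\delta})$ for some $\delta>0$, as is the case when $\kappa>0$. Let $\partial_\tau u^L=-g(u^L)$ with $u^L(0)=0$, and fix $T$.*

*The passes converge in law, uniformly in $(\tau,s)\in[0,T]\times[0,1]$, to those of profiles $u(\tau)$ satisfying*

$$
\partial_\tau u=-\mathcal G[u],\qquad u(0)=0.
$$

*These passes are the limits, as $\eta\downarrow0$, of those in Theorem 5.2 with $k=\lfloor\tau/\eta\rfloor$.*

*Proof.* Let $c_0$ be an exponent of $\langle z\rangle$ valid in (L1) for both $\partial_zf$ and $\partial_x\partial_zf$. Put

$$
\|u\|_2^2=\frac1L\sum_l|u_l|^2,\qquad \|u\|_*=\max_l\langle z_l\rangle^{-c_0}|u_l|.
$$

By (5.3), $\|u\|_2\le C\|u\|_*$ and $\max_l\langle z_l\rangle=L^{o(1)}$.

Consider the convex set $\mathcal U=\{\|u\|_2\le A,\ \|u\|_*\le A'\}$. For large $L$, every $u\in\mathcal U$ has $\varepsilon_L\max_l|u_l|\le1$. Thus (4.3) holds with $w_l=C\langle z_l\rangle^C(1+|u_l|)$. By Cauchy–Schwarz, $\Gamma$ can be chosen independently of $A'$. Proposition 4.2(i) therefore bounds the flows in $C^2$ by constants independent of $A'$.

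On bounded sets, the derivative of the $l$th layer map with respect to $u_l$ has $C^1$ norm at most $C\langle z_l\rangle^C/L$. By the chain rule, the derivative of any forward or backward state with respect to $u_l$ is at most $C_A\langle z_l\rangle^C/L$. Summing over $l$ shows that both passes are Lipschitz on $\mathcal U$ for $\|\cdot\|_*$.

The explicit dependence of (2.1) on $u_l$ has derivative at most $C_A\varepsilon_L\langle z_l\rangle^C=o(1)$. Hence, for $L\ge L_0(A,A')$ and $u,u'\in\mathcal U$,

$$
\|g(u)\|_*\le C_A,\qquad \|g(u)-g(u')\|_*\le C_A\|u-u'\|_*. \tag{5.4}
$$

Along the gradient flow, the loss has derivative $-\|g(u^L)\|_2^2$. It is nonnegative, and its initial value is bounded in $L$ by Lemma 5.1. Cauchy–Schwarz therefore gives an $A$ such that $\|u^L(\tau)\|_2\le A-1$ for $\tau\le T$. Take $A'=TC_A+1$. By (5.4), $\|u^L(\tau)\|_*\le TC_A$ up to the exit time from $\mathcal U$, so no exit occurs.

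The usual Gronwall estimate for Euler's method now applies. For small $\eta$, gradient descent stays in $\mathcal U$ and satisfies

$$
\sup_{\tau\le T}\|u^L(\tau)-u^{L,\lfloor\tau/\eta\rfloor}\|_*\le C\eta,
$$

uniformly for large $L$. The passes obey the same bound. For each fixed $\eta$, the passes of gradient descent converge by Theorem 5.2. Hence those of gradient flow converge uniformly, and the limits in $L$ and $\eta$ commute.

Finally, integrating (2.1) in training time shows that $u^L(\tau)$ converges to the profile

$$
u(\tau)(s,z)=-\int_0^\tau\sum_i\partial_zf(h_{s,i}(\tau'),z)^\top p_{s,i}(\tau')\,d\tau'.
$$

By Lemma 5.1, the integrand is $\mathcal G[u(\tau')]$. ∎

## 6. The phase diagram

Define the tangent kernel of one block by

$$
K_s(x,x')=\int\partial_zf(x,z)\,\partial_zf(x',z)^\top\mu_s(dz).
$$

**Corollary 6.1 (Three training regimes).** *After $k$ steps, the root mean square displacement of the weights, divided by $\varepsilon_L$, converges in law to $\|u^k\|_{L^2(\mu)}$. Moreover:*

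1. *If $\varepsilon>0$, the displacement scale is of order one. The limit (5.2) is deterministic and does not depend on $\rho$.*
2. *If $L^{-1}\ll\lambda_L\ll B_L^{-1}$, the displacement scale $1/(\lambda_LL)$ vanishes. The limit is (1.1) with $\kappa=0$ and does not depend on $\rho$.*
3. *If $\kappa>0$, the displacement scale is of order $B_L/L$ and also vanishes. The limit is (1.1), with the same noise $\mathbf Z^\kappa$ at every step.*

*In the last two regimes, the errors made by linearizing each residual update in its weights sum to $O_{\mathbb P}(\varepsilon_L)$ over the whole network.*

*Proof.* Apply Theorem 5.2. The measure $\mu$ does not depend on $\rho$, and $\mathbf Z^0=0$. When $\varepsilon=0$, we have $f_0(x,z,u)=\partial_zf(x,z)u$ and

$$
u^k(s,z)=-\eta\sum_{k'<k}\sum_i\partial_zf(h^{k'}_{s,i},z)^\top p^{k'}_{s,i}.
$$

Substitution in (5.2) gives (1.1). On the realization of Section 5, Taylor's formula bounds the total linearization error by $C\lambda_L\varepsilon_L^2\sum_l\langle z_l\rangle^C=O(\varepsilon_L)$. ∎

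**Proposition 6.2 (The hidden states move).** *In Theorem 5.3, on the event $\|\mathcal G[0]\|_{L^2(\mu)}>0$, the limiting last-layer states at every time $\tau>0$ differ from their initial configuration.*

*Suppose that the inputs are distinct and that the block Gram matrices of $K_1$ at distinct points are positive definite. Then this event occurs whenever $\nabla\mathcal R\ne0$ at the initial outputs.*

*Proof.* Pass to the limit in the identity for the derivative of the loss. The limiting loss decreases by $\int_0^\tau\|\mathcal G[u(\tau')]\|^2_{L^2(\mu)}\,d\tau'$. The integrand is continuous and is positive at zero, which proves the first claim.

For the second claim,

$$
\|\mathcal G[0]\|_{L^2(\mu)}^2=\int_0^1\sum_{i,j}p_{s,i}^\top K_s(h_{s,i},h_{s,j})\,p_{s,j}\,ds.
$$

The integrand is continuous and nonnegative. The outputs are distinct by Proposition 4.2(i), so it is positive at $s=1$. ∎

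**Proposition 6.3 (The critical scale is the boundary).** *Assume (P1)–(P3) and (L1). Suppose that $\Phi$ does not depend on $s$ and that $Z_{0,1}(x_1)$ is not almost surely zero. If $\lambda_L\to0$ and $\lambda_LB_L\to\infty$, then the interpolated hidden states at initialization are not tight in $C([0,1];\mathbb R^D)$.*

*Proof.* By regular variation, there is $L'=o(L)$ with $L'\to\infty$ and $\lambda_LB_{L'}\to1$. The first $L'$ layers form a critical network, whose trajectory converges in law to the solution of $dh=d\mathbf Z^1(h)$ from $x_1$.

If this solution were almost surely constant, (4.2) would give $Z_{0,t}(x_1)+Y_{0,t}(x_1)=o(t)$. However, $t^{-H}Z_{0,t}(x_1)$ has the law of $Z_{0,1}(x_1)$, whereas $\|Y_{0,t}(x_1)\|_2=O(t^{2H})$ by (3.3). This is a contradiction.

Thus, with probability bounded away from zero, the state moves by a fixed amount within a vanishing fraction of the depth. ∎

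## 7. Examples and verification of the assumptions

### 7.1. Correlated outer weights

Take $f(h,(w,v))=\sigma(w,h)v$ and $\Phi(s,\xi)=(w_s,\phi(\xi))$. Here $w$ is a continuous path, and $\phi$ is a centered function with all Gaussian moments, applied coordinatewise. This is the setting of Benning, Nourdin and Peccati (2026). Assumption (L1) holds, for example, for the block $V\tanh(Wh+c)$.

If $\sigma(w_s,\cdot)$ is not identically zero, then $m$ is the Hermite rank of $\phi$. In case (a), $1/B_L$ is their critical scale, and Section 6 establishes their conjectured phase diagram with both $w$ and $v$ trained. A random path $w$ independent of $\xi$ is covered by conditioning.

### 7.2. All weights correlated

Now let the entries of all weight matrices be independent fractional Gaussian noises of Hurst index $\mathsf H\in(0,1)$. For $\mathsf H>1/2$ we have $\alpha=2-2\mathsf H$, and for $\mathsf H\le1/2$ case (c) applies.

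Write $\tilde h=(h/\sqrt{1+|h|^2},\,1)$ for the normalized state with a bias coordinate. This map is bounded, as are all its derivatives. The following blocks therefore satisfy (L1) for the activations in Table 1:

- the perceptron $V\sigma(W\tilde h)$;
- the gated block $V(\sigma(W\tilde h)\odot W'\tilde h)$;
- attention on finitely many tokens, $O\sum_j\pi_{ij}V\tilde h^j$, where $\pi_{ij}$ is the softmax in $j$ of $(W\tilde h^i)^\top W'\tilde h^j$.

For a standard Gaussian vector $w$, let $r$ be the lowest degree in the Hermite expansion of $\sigma(w^\top\tilde h)$, with constants counted as degree zero. For GELU and SiLU, $r=0$, because $\sigma(t)+\sigma(-t)>0$ for $t\ne0$. For $\tanh$ and the identity, $r=1$.

Each independent linear factor raises the degree by one. Thus $m=r+1$ for the perceptron and $m=r+2$ for the gated block. Attention is bilinear in $(O,V)$, and $\mathbb E\sum_j\pi_{ij}\tilde h^j$ has last coordinate one, so $m=2$.

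| Block | $m$ | Order of the critical scale $1/B_L$ |
|---|---|---|
| GELU or SiLU perceptron | 1 | $L^{-\max\{1/2,\ \mathsf H\}}$ |
| $\tanh$ perceptron | 2 | $L^{-\max\{1/2,\ 2\mathsf H-1\}}$ |
| SwiGLU or attention | 2 | $L^{-\max\{1/2,\ 2\mathsf H-1\}}$ |
| Gated block with linear or $\tanh$ gate | 3 | $L^{-\max\{1/2,\ 3\mathsf H-2\}}$ |

*Table 1. Chaos ranks and critical scales. At $\mathsf H=3/4$ for $m=2$, and at $\mathsf H=5/6$ for $m=3$, the scale is instead $(L\log L)^{-1/2}$.*

## 8. Discussion

Identity (5.1) separates a trained network into two parts. The first consists of the initial residual updates. Its sums rely on cancellation, and training leaves it unchanged. The second has bounded total variation in depth and is governed by an ergodic average, even though it depends on all the weights. Correlations therefore determine the critical scale and the noise at that scale, while the kernel that drives learning depends only on the distribution of a single layer.

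The width and the training horizon are fixed throughout. We give no rate in $L$ and do not claim convergence to a global minimum. The block must be smooth, which excludes ReLU, and the weights must have all moments. These two requirements are stronger than those of the initialization theorem of Benning, Nourdin and Peccati (2026), although no Hölder regularity in depth is needed here. Beyond the critical scale, Proposition 6.3 rules out a continuous limit but does not describe training.
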